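\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\title{\bf EXACT RATES AND LIMIT LAWS FOR THE S-ESTIMATOR OF A CHANGE-POINT UNDER LONG MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the S-estimator in a two-phase linear regression whose regressors and errors are
Gaussian with long memory. We find the exact convergence rate of the change-point estimator
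and its limit laws, for fixed and for vanishing jumps. The rate contains two memory exponents.
In one regime it is strictly slower than with known regression coefficients, because of regressors
whose coefficients do not change. Under strong memory we obtain a necessary and sufficient
condition for consistency. We also determine the effect of $N$ arbitrary outliers. Finally, a weighted
S-estimator computed on differences dates a jump of size $\kappa$ with error
$\kappa^{-2}+N/\kappa$, whatever the memory parameters, and this rate is minimax.
\end{abstract}

\section{Introduction}
Let the pairs $(X_t,Y_t)\in\R^d\times\R$ follow the two-phase regression
\begin{equation}\label{model}
Y_t=X_t^T\beta_1^0\,1_{t\le k_0}+X_t^T\beta_2^0\,1_{t>k_0}+\eps_t,\qquad t=1,\dots,n,
\end{equation}
where $k_0=[n\pi^0]$, $\pi^0\in(0,1)$, and $\beta_1^0,\beta_2^0$ belong to a compact set
$\Upsilon\subset\R^d$. We write the jump as $\delta=\beta_2^0-\beta_1^0=\kappa u$, with $u$ a fixed unit
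vector. The coefficients, and therefore $\kappa>0$, may depend on $n$. Our subject is the accuracy
with which a robust method can recover $k_0$ when both $X_t$ and $\eps_t$ have long memory.

Under short memory, the least squares estimator of $k_0$ has error $\Op(\kappa^{-2})$ and behaves as if
the coefficients were known (Bai \cite{Bai}). Fiteni \cite{F02,F04} developed the corresponding
theory for M- and $\tau$-estimators under near epoch dependence. For independent data, Li and Yu
\cite{LY} treat changes in a mean under Huber contamination, and Cho and Li \cite{CL} treat
regression with heavy tails.

Under long memory, most results concern a change in a mean or in a marginal law: see Horv\'ath and
Kokoszka \cite{HK}, Ben Hariz et al.\ \cite{BWZ} and Betken \cite{Bet}. For regression with strongly
dependent data, Lazarov\'a \cite{Laz} derives limit laws for an estimated break date. Her limit depends
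on the whole law of the data for a fixed jump, and only on second moments for a shrinking one.
These are the closest precedents of our Theorems \ref{T2} and \ref{T3}(i).

The S-estimators of Rousseeuw and Yohai \cite{RY} were studied under long memory, without a break,
by Lin et al.\ \cite{LLC}. Ciuperca \cite{C} introduced them in model (\ref{model}) with a fixed jump.
The main result of \cite{C} (its Theorem 3.4) states that $\pi^0$ is estimated at a rate $n^{-1-q}$ with
$q>0$, up to a slowly varying factor. This rate is not correct. We show that the exact rate is
$n^{-1}$, in particular for the biweight function used as the example in \cite{C}, and we give the limit law.

Our main contribution is the theory for jumps of any size. Suppose for the moment that the
covariances of $\eps_t$, $X_t$ and $u^TX_t$ decay like $t^{-\alpha}$, $t^{-\theta}$ and $t^{-\theta_u}$, with
$\alpha+\theta\ne1$ and $\alpha+\theta_u\ne1$. Put
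\begin{equation}\label{h}
h=\tfrac12\min(\alpha+\theta,1),\qquad h_u=\tfrac12\min(\alpha+\theta_u,1).
\end{equation}
When $\kappa\to0$, the error of the S-estimator $\hat k$ has the exact order
\[
\kappa^{-1/h_u}+n^{-1}\kappa^{-2/h}.
\]
This holds as soon as $\kappa n^h\to\infty$, with an extra factor $\log\log n$ required if $h=1/2$.
For $h<1/2$ the condition is also necessary for consistency. The second term comes from the estimation
of the coefficients. When it dominates, the classical equivalence with known coefficients fails, and
the limit is the minimizer of a randomly rescaled Rosenblatt-type process with drift. To our knowledge
this regime has not been described for any estimator. We then show that $N$ outliers cost
$N/\kappa^2$, and that a modified S-estimator removes the effect of memory and reduces this cost to
the optimal $N/\kappa$.

Section 2 gives the assumptions and defines the estimators. The results are stated in Section 3 and
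proved in Section 4, using lemmas collected in Section 5. No result of \cite{C} is used.

\section{Notation and assumptions}
The function $\rho:\R\to[0,1]$ is even, vanishes at $0$, is strictly increasing on $[0,c]$ and equals $1$
on $[c,\infty)$. Its derivative $\psi=\rho'$ has a Lipschitz derivative. The biweight
$\rho(x)=1-(1-x^2/c^2)_+^3$ is an example. We do not impose condition (H1) of \cite{C}, namely
$\psi'>0$ on $(0,c)$, which is incompatible with $\psi(0)=\psi(c)=0$.

We write $|\cdot|$ for the Euclidean norm or the length of an interval, $\|\cdot\|$ for the operator norm,
and $\|\cdot\|_p$ for the $L^p$ norm. The assumptions on the model are the following.

\medskip\noindent
{\bf (A1)} $(X_t)_{t\in\mathbb Z}$ is centred, stationary and Gaussian, with $\Gamma(t)=\E[X_0X_t^T]$.
The matrix $\Gamma(0)$ is invertible and $\|\Gamma(t)\|$ is regularly varying with index $-\theta\in(-1,0)$.\\
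{\bf (A2)} $(\eps_t)_{t\in\mathbb Z}$ is centred, stationary and Gaussian with variance $\sigma_0^2$.
Its covariance $\gamma(t)$ is positive and regularly varying with index $-\alpha\in(-1,0)$.\\
{\bf (A3)} The two sequences are independent.\\
{\bf (A4)} $\Gamma_u(t)=u^T\Gamma(t)u$ is positive and regularly varying with index $-\theta_u\in(-1,0)$.
As $t\to\infty$, $\Gamma(t)/\|\Gamma(t)\|$ tends to a symmetric nonnegative definite matrix $A$.
The coefficients $\beta_1^0,\beta_2^0$ stay in a compact subset of the interior of $\Upsilon$.

\medskip
Assumptions (A1)--(A3) cover the model of \cite{C}, where
$\Gamma(t)={\cal L}(t)^T{\rm diag}(t^{-\theta_i}){\cal L}(t)$ with ${\cal L}(t)$ orthogonal. If ${\cal L}$ is constant,
the covariance conditions of (A4) hold for every $u$. None of our estimators uses the memory parameters.

Up to $N=N_n$ of the pairs $(X_t,Y_t)$ may be replaced by outliers. Their positions and values are
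arbitrary, and may depend on the whole sample, on the parameters and on additional randomness.

For $\xi=(\beta_1,\beta_2,k)$, let $r_t(\xi)$ be $Y_t-X_t^T\beta_1$ if $t\le k$, and $Y_t-X_t^T\beta_2$ otherwise.
Given a weight function $w$, we compute from the observed data
\begin{equation}\label{Q}
Q(\xi,s)=\sum_{t=1}^n w(X_t)\,\rho\Big(\frac{r_t(\xi)}s\Big),\qquad
s_n(\xi)=\inf\Big\{s>0:\ Q(\xi,s)\le K\sum_{t=1}^nw(X_t)\Big\},
\end{equation}
where $K=\E\rho(\eps_0/\sigma_0)$ is a known constant. The {\it S-estimator}
$\hat\xi=(\hat\beta_1,\hat\beta_2,\hat k)$ minimizes $s_n$ over $\Upsilon^2\times\{0,\dots,n\}$, with $w\equiv1$.
In case of ties we take the smallest $\hat k$. We put $\hat\sigma=s_n(\hat\xi)$. This is the estimator of
\cite{C}, where $\hat\pi_n$ is any number such that $[n\hat\pi_n]=\hat k$.

The rates are expressed through the functions
\[
a(x)=\Big(\frac1x\sum_{|t|\le x}\gamma(t)\|\Gamma(t)\|\Big)^{1/2},\qquad
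a_u(x)=\Big(\frac1x\sum_{|t|\le x}\gamma(t)\Gamma_u(t)\Big)^{1/2},\qquad x\ge1 .
\]
We have $a_u\le a$, and $\sqrt x\,a(x)$ and $\sqrt x\,a_u(x)$ are nondecreasing. By Karamata's theorem, $a$ and
$a_u$ are regularly varying with indices $-h$ and $-h_u$, defined in (\ref{h}). We refer to \cite{BGT} for this
theorem and for Potter's bounds. Put $a_n=a(n)$, $e_n=a_n+\sqrt{N/n}$ and
\begin{equation}\label{m}
m_1=\min\{m\in\mathbb N^*:a_u(m)\le\kappa\},\qquad m_2=\min\{m\in\mathbb N^*:a(m)\le\kappa^2/e_n\}.
\end{equation}
Let $\ell_n=1$ if $h<1/2$, and $\ell_n=\log\log n$ if $h=1/2$.

We now describe the limit processes. Let $B$ be a two-sided standard Brownian motion. For
$\vartheta\in(0,1)$, let $B_\vartheta$ be the two-sided fractional Brownian motion with
${\rm Var}\int f\,dB_\vartheta=\iint f(x)f(y)|x-y|^{-\vartheta}dx\,dy$. If $\alpha+\vartheta<1$, let $\bB$ consist of
$d$ independent copies of $B_\vartheta$, independent of $B_\alpha$, and set
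\begin{equation}\label{R}
\bR_\vartheta(r)=\Big(\frac{1-\alpha-\vartheta}2\Big)^{1/2}\lim_{q\to\infty}
\int_0^r\dot B_\alpha^{(q)}(x)\,\dot\bB^{(q)}(x)\,dx,\qquad r\in\R .
\end{equation}
Here $\dot f^{(q)}$ is the derivative of the linear interpolation of $f$ on $2^{-q}\mathbb Z$. The limit exists
in $L^2$ and has a continuous version (Lemma \ref{L3}). Such Rosenblatt-type processes go back to
Fox and Taqqu \cite{FT}. The first coordinate is denoted by $R_\vartheta$. For $x\in\R^d$, the process
$x^T\bR_\vartheta$ has the law of $|x|R_\vartheta$. Finally, let
\[
\varphi(y)=\sigma_0^{-1}\psi(y/\sigma_0),\quad \lambda=\E\varphi'(\eps_0)>0,\quad \omega=u^T\Gamma(0)u,\quad
T(U)=\arg\min_{r\in\R}\{\omega|r|/2+U(r)\}.
\]
The letter $C$ denotes positive constants that do not depend on $n$, and $\Rightarrow$ is convergence in law.
For processes it refers to uniform convergence on compact sets.

\section{Asymptotic behaviour}
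We begin with upper bounds, valid for all jump sizes and all configurations of outliers.

\begin{theorem}\label{T1}
Assume (A1)--(A4) and
\begin{equation}\label{snr}
\kappa\big/\big(a_n\ell_n+\sqrt{N/n}\big)\to\infty .
\end{equation}
Then $\hat k-k_0=\Op(m_1+m_2+N\kappa^{-2})=\op(n)$. Moreover,
\[
\hat\beta_i-\beta_i^0=\Op(e_n)\quad(i=1,2),\qquad
\hat\sigma-\sigma_0=\Op\Big(e_n^2+\Big(n^{-1}\sum_{|t|<n}\gamma(t)^2\Big)^{1/2}\Big).
\]
Without (A4), the same holds with $a_u$ replaced by $a$ in (\ref{m}).
\end{theorem}

For a fixed jump and $N=0$, the error is thus $\Op(1)$. To describe its limit, put $W(0)=0$ and, for $j\ge1$,
\[
W(j)=\sum_{t=1}^j\Big[\rho\Big(\frac{\eps_t+X_t^T\delta}{\sigma_0}\Big)-\rho\Big(\frac{\eps_t}{\sigma_0}\Big)\Big],\qquad
W(-j)=\sum_{t=1-j}^0\Big[\rho\Big(\frac{\eps_t-X_t^T\delta}{\sigma_0}\Big)-\rho\Big(\frac{\eps_t}{\sigma_0}\Big)\Big].
\]

\begin{theorem}\label{T2}
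Assume (A1)--(A3), $N=0$, and that $\beta_1^0\ne\beta_2^0$ are fixed. Then $\hat k-k_0$ converges in law to the
smallest minimizer of $W$. However ties are broken, $\liminf\PP(|\hat\pi_n-\pi^0|\ge1/n)>0$.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{T3}
Assume (A1)--(A4), (\ref{snr}), $N=0$ and $\kappa\to0$.

(i) If $m_2=o(m_1)$ and $\alpha+\theta_u\ge1$, then $(\hat k-k_0)/m_1\Rightarrow T(vB/\lambda)$, where
\[
v^2=\lim_{m\to\infty}\frac{\sum_{|t|\le m}\Gamma_u(t)\,\E[\varphi(\eps_0)\varphi(\eps_t)]}
{\sum_{|t|\le m}\Gamma_u(t)\gamma(t)}\in(0,\infty).
\]

(ii) If $m_2=o(m_1)$ and $\alpha+\theta_u<1$, then $(\hat k-k_0)/m_1\Rightarrow T(R_{\theta_u})$.

(iii) If $m_1=o(m_2)$ and $\alpha+\theta<1$, then $(\hat k-k_0)/m_2\Rightarrow|\zeta|^{1/h}\,T(R_\theta)$, where
\[
\zeta=A^{1/2}\Gamma(0)^{-1}A^{1/2}\Big(\frac{\bR'(1-\pi^0)}{1-\pi^0}+\frac{\bR'(-\pi^0)}{\pi^0}\Big)
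\]
and $\bR'$ is an independent copy of $\bR_\theta$.

The three limits are almost surely well defined and different from $0$.
\end{theorem}

The limits in (ii) and (iii) do not depend on $\rho$, so the tuning constant $c$ has no first-order effect there.

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T3}, suppose that $t^\alpha\gamma(t)$, $t^\theta\|\Gamma(t)\|$ and
$t^{\theta_u}\Gamma_u(t)$ have finite positive limits, with $\alpha+\theta\ne1$ and $\alpha+\theta_u\ne1$. Then the ratio
\[
|\hat k-k_0|\big/\big(\kappa^{-1/h_u}+n^{-1}\kappa^{-2/h}\big)
\]
and its reciprocal are both $\Op(1)$.
\end{corollary}

The condition on the jump and the outlier term in Theorem \ref{T1} are sharp in the following sense.

\begin{theorem}\label{T4}
Assume (A1)--(A4).

(i) If $\alpha+\theta<1$ and $N=0$, then $\hat k/n\to\pi^0$ in probability if and only if $\kappa/a_n\to\infty$.

(ii) If (\ref{snr}) holds, $\kappa\to0$ and $m_1+m_2=o(N\kappa^{-2})$, then $N$ outliers can be chosen so that
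$\PP\big(\hat k-k_0>N/(\lambda\omega\kappa^2)\big)\to1$.
\end{theorem}

The losses due to memory and to outliers can be reduced simultaneously. Fix $\tau\in(0,1/2)$ and form
the $n'=[n/2]$ differences $(X_{2j}-X_{2j-1},\,Y_{2j}-Y_{2j-1})$. On these data, minimize the scale (\ref{Q})
with $w(x)=(1+|x|^2)^{-1/2}$, over $\Upsilon^2$ and $\tau n'/2\le k\le(1-\tau/2)n'$. Let
$\tilde\beta_1,\tilde\beta_2$ be the resulting coefficients, and let $\tilde k$ be twice the resulting date.

The ingredients are classical. The weights are of Mallows type \cite{HRRS}, differences are used in robust
regression in \cite{CRH,PJL}, and Robinson and Hidalgo \cite{RH} showed that filtering restores the rate
$\sqrt n$ for slopes under long memory.

\begin{theorem}\label{T5}
Assume (A1)--(A3) and $\kappa^{-2}+N/\kappa=o(n)$. Here $u$ and $k_0\in[\tau n,(1-\tau)n]$ may depend on $n$
in any way.

(i) If $\sum_t|\gamma(t+1)-\gamma(t)|<\infty$ or $\sum_t\|\Gamma(t+1)-\Gamma(t)\|<\infty$, then
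\[
\tilde k-k_0=\Op(\kappa^{-2}+N/\kappa),\qquad \tilde\beta_i-\beta_i^0=\Op(n^{-1/2}+N/n).
\]

(ii) Suppose that $(\eps_t)$ has a spectral density bounded away from $0$. There is $\eta>0$ with the following
property. For large $n$ and every estimator $\check k$, even one that knows the coefficients and the covariances,
some date $k_0\in[\tau n,(1-\tau)n]$ and some replacement of at most $N$ responses give
\[
\PP\big(|\check k-k_0|\ge\eta(\kappa^{-2}+N/\kappa)\big)\ge\eta .
\]
\end{theorem}

Part (i) holds along arbitrary sequences of dates and outliers, hence uniformly in them. Under the conditions of
both parts, the rate is therefore minimax. These conditions hold, for instance, when the errors are fractional
Gaussian noise.

\medskip\noindent{\bf Example.} Let $d=2$, $\Gamma(0)=2\,{\rm Id}$, $\gamma(0)=3$ and, for $t\ge1$,
$\Gamma(t)={\rm diag}(t^{-1/4},t^{-7/8})$ and $\gamma(t)=t^{-1/4}$. These are covariances by P\'olya's convexity
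criterion. Take $u=(0,1)^T$, $N=0$ and $\kappa=n^{-g}$. The error of $\hat k$ has exact order $n^{2g}$ for
$0<g\le1/6$, and $n^{8g-1}$ for $1/6\le g<1/4$. For $g\ge1/4$, $\hat k/n$ is inconsistent. The deterioration is caused
by the first regressor, whose coefficient is constant. The error of $\tilde k$ is $\Op(n^{2g})$ for all $g\in(0,1/2)$.

\begin{remark}
We do not identify the limit law when $m_1\asymp m_2$, or when $m_1=o(m_2)$ and $\alpha+\theta=1$.
We do not claim that the factor $\log\log n$ in (\ref{snr}) is optimal when $h=1/2$.
\end{remark}

\section{Proofs of Theorems}
Theorems \ref{T1} and \ref{T5}(i) are proved together, so we distinguish two settings.

In the {\it plain setting}, $w\equiv1$ and we put $\nu=2$. If (A4) is not assumed, we put $a_u=a$.

In the {\it differenced setting}, the symbols $X_t,\eps_t,\Gamma,\gamma,\sigma_0,n,\hat\xi,\hat\sigma$ refer to the
differenced data. These follow (\ref{model}) with date $[k_0/2]$ and at most $N+1$ outliers, since one pair may
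straddle the break. Replacing $N$ by $N+1$ changes neither the assumption nor the claimed rates. The new sequences
are stationary, Gaussian and independent of each other. Their variances are nonsingular, because a nonzero
sequence whose covariance tends to $0$ cannot be constant in time. Their covariances are, up to sign, second
differences of the old ones. Hence they tend to $0$, and the assumption of Theorem \ref{T5}(i) gives
$\sum_t|\gamma(t)|\,\|\Gamma(t)\|<\infty$. In this setting we put $\nu=1$, $a(x)=a_u(x)=x^{-1/2}$, $h=h_u=1/2$ and $\ell_n=1$.

In both settings let $e_n=a_n+(N/n)^{1/\nu}$, and define $m_1,m_2$ by (\ref{m}). Then $\kappa$ is bounded,
$e_n=o(\kappa)$ and $a_n\ell_n=o(\kappa)$.

Let $s\in{\cal S}=[\sigma_0/2,2\sigma_0]$ and $|b|\le{\rm diam}\,\Upsilon$. For an interval $I$ of integers we define, from
the {\it uncontaminated} variables,
\[
G(I,b,s)=\sum_{t\in I}w(X_t)\Big[\rho\Big(\frac{\eps_t-X_t^Tb}s\Big)-\rho\Big(\frac{\eps_t}s\Big)\Big],\qquad
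Z(I,s)=\sum_{t\in I}\frac{w(X_t)}s\,\psi\Big(\frac{\eps_t}s\Big)X_t .
\]
Taylor's formula gives
\begin{equation}\label{tay}
G(I,b,s)=-b^TZ(I,s)+\sum_{t\in I}b^TM_t(b,s)b,
\end{equation}
\[
M_t(b,s)=\frac{w(X_t)X_tX_t^T}{s^2}\int_0^1(1-y)\,\psi'\Big(\frac{\eps_t-yX_t^Tb}s\Big)dy,\qquad
\|M_t(b,s)\|\le C|X_t|^2 .
\]
Let
\[
Z^*(I)=\sup_s|Z(I,s)|+\sup_{s\ne s'}\frac{|Z(I,s)-Z(I,s')|}{|s-s'|^{1/2}},
\]
and define $Z_u^*(I)$ in the same way from $u^TZ(I,s)$. Let ${\cal I}$ be the family of intervals
$(i,j]\subset(0,n]$ with $i$ or $j$ in $\{0,k_0,n\}$. By Lemma \ref{L1}, there is $\mu>0$ such that
\begin{equation}\label{curv}
G(I,b,s)\ge-b^TZ(I,s)+\big(3\mu|I|-\Op(1)\big)|b|^2,\qquad \sum_{t\in I}|X_t|^2\le\Op(1)\,|I| .
\end{equation}
Here and below, the $\Op$ and $\op$ terms are uniform in $I\in{\cal I}$, $b$ and $s$, and inequalities hold with
probability tending to one.

Let $Q^0$ be the criterion (\ref{Q}) computed without outliers. Suppose that the coefficients which $\xi$ and $\xi'$
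assign to each time $t$ differ by at most $y$. Then
\begin{equation}\label{out}
\big|Q(\xi,s)-Q(\xi',s)-Q^0(\xi,s)+Q^0(\xi',s)\big|\le CNy^{2-\nu}.
\end{equation}
For $\nu=2$ this holds because $\rho$ is bounded. For $\nu=1$ it holds because $\psi$ and $w(x)|x|$ are bounded.

\pf{Theorems \ref{T1} and \ref{T5}(i)}

{\it Stage 1: the scale is consistent.} Let $\xi^0=(\beta_1^0,\beta_2^0,k_0)$. For every $\xi$, the difference
$Q^0(\xi,s)-Q^0(\xi^0,s)$ is a sum of three terms $G(I,b,s)$ with $I\in{\cal I}$. By (\ref{curv}) and Lemma \ref{L2}(a),
it is at least $-\op(n)$. Since $N=o(n)$, the ergodic theorem shows that $n^{-1}\inf_\xi Q(\xi,s)$ and
$n^{-1}Q(\xi^0,s)$ both tend in probability to $\E w(X_0)\,\E\rho(\eps_0/s)$. This limit is strictly decreasing in $s$.
Hence, for $s_-<\sigma_0<s_+$ in ${\cal S}$,
\[
\inf_\xi Q(\xi,s_-)>K\sum_tw(X_t)>Q(\xi^0,s_+).
\]
On this event the equation $Q(\xi,s)=K\sum w(X_t)$ has a solution $s>s_-$ for every $\xi$. At a solution some residual
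satisfies $0<|r_t|<cs$, so $Q(\xi,\cdot)$ is strictly decreasing there. The solution is therefore unique and continuous
in $(\beta_1,\beta_2)$. Thus $\hat\xi$ exists, $\hat\sigma\to\sigma_0$ in probability, and
\begin{equation}\label{min}
\mbox{the minimizers of $s_n$ are exactly the minimizers of $Q(\cdot,\hat\sigma)$.}
\end{equation}
This stage uses no lower bound on $\kappa$. From now on the argument $s=\hat\sigma$ is omitted.

{\it Stage 2: localization.} Put $b_i=\hat\beta_i-\beta_i^0$, $\bar b=\max(|b_1|,|b_2|)$ and $J=|\hat k-k_0|$.
We argue on the event $\hat k\ge k_0$; the other case follows by exchanging the two regimes. Let $I_1=(0,k_0]$,
$I_0=(k_0,\hat k]$, $I_2=(\hat k,n]$ and $b_0=b_1-\delta$. Comparing $\hat\xi$ with $\xi^0$ in (\ref{min}), and using
(\ref{curv}) and (\ref{out}), we get
\[
3\mu\sum_{i=0}^2|I_i||b_i|^2\le\sum_{i=0}^2|b_i|Z^*(I_i)+CN(\bar b+\kappa)^{2-\nu}+\Op(1).
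\]
By Lemma \ref{L2}(a), the terms $i=0,1$ on the right add up to at most
\[
(2|b_1|+\kappa)\Op(na_n)\le\mu|I_1||b_1|^2+\op(n\kappa^2).
\]
The term $i=2$ vanishes if $I_2$ is empty. Otherwise it is at most
\[
\mu|I_2||b_2|^2+\frac{Z^*(I_2)^2}{4\mu|I_2|}=\mu|I_2||b_2|^2+\Op(na_n^2\ell_n^2).
\]
We used Lemma \ref{L2}(c) in the plain setting, and $|I_2|\ge\tau n/2$ in the differenced setting. For $\nu=2$ the
outlier term is $o(n\kappa^2)$. For $\nu=1$ it is at most $\mu|I_1||b_1|^2+\mu|I_2||b_2|^2+C(N^2/n+N\kappa)$, and
$N^2/n+N\kappa=o(n\kappa^2)$. Since $n\kappa^2\to\infty$, we conclude that $\sum_i|I_i||b_i|^2=\op(n\kappa^2)$.

The term $i=1$ gives $b_1=\op(\kappa)$, so that $|b_0|\ge\kappa/2$. The term $i=0$ then gives $J=\op(n)$. Finally the
term $i=2$ gives $\bar b=\op(\kappa)$.

{\it Stage 3: the coefficients in terms of $J$.} Comparing $\hat\xi$ with $(\beta_1^0,\beta_2^0,\hat k)$ gives
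\[
G(I_1,b_1)+G(I_2,b_2)\le|G(I_0,b_1-\delta)-G(I_0,-\delta)|+CN\bar b^{2-\nu}.
\]
As $\psi$ is Lipschitz,
\begin{equation}\label{grad}
|\nabla_bG(I_0,b)|\le Z^*(I_0)+\Op(1)\,|b|J .
\end{equation}
Both $|I_1|$ and $|I_2|$ are of order $n$. So (\ref{curv}) yields
$n\bar b^2\le\Op(1)\,\bar b\,(na_n+\kappa J)+CN\bar b^{2-\nu}$, and therefore
\begin{equation}\label{bb}
\bar b\le\Op(1)\,(e_n+\kappa J/n).
\end{equation}

{\it Stage 4: the date.} By (\ref{min}), $\hat k-k_0$ is the smallest minimizer of
\[
D(j)=Q(\hat\beta_1,\hat\beta_2,k_0+j)-Q(\hat\beta_1,\hat\beta_2,k_0).
\]
Let $D^0$ be the same difference for $Q^0$, and let $I$ be the interval between $k_0$ and $k_0+j$. Then
\begin{equation}\label{D0}
D^0(j)=\begin{cases}G(I,b_1-\delta)-G(I,b_2),&j\ge0,\\ G(I,b_2+\delta)-G(I,b_1),&j<0,\end{cases}
\end{equation}
and $|D-D^0|\le CN\kappa^{2-\nu}$. From (\ref{tay}), (\ref{curv}) and $\bar b=\op(\kappa)$ we obtain, uniformly in $j$,
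\begin{equation}\label{Dlow}
D^0(j)\ge\kappa^2\big(2\mu|j|-\Op(1)\big)-\kappa Z_u^*(I)-2\bar b\,Z^*(I).
\end{equation}
Put $\bar m=m_1+m_2$. Apply Lemma \ref{L2}(b) to $Z_u^*$ with $m=m_1$, and to $Z^*$ with $m=m_2$. This gives
\begin{equation}\label{lin}
\kappa Z_u^*(I)+e_nZ^*(I)\le\Op(1)\,\kappa^2\,\bar m^{h/2}(\bar m+|j|)^{1-h/2}.
\end{equation}
In view of (\ref{bb}), it remains to bound $(\kappa J/n)Z^*(I)$, which is $\Op(a_n)\kappa J=\op(1)\kappa^2J$.
Since $D(\hat k-k_0)\le0$, it follows that
\[
J\le\Op(1)\big[1+N\kappa^{-\nu}+\bar m^{h/2}(\bar m+J)^{1-h/2}\big]+\op(1)J .
\]
Young's inequality now gives $J=\Op(\bar m+N\kappa^{-\nu})$.

{\it Stage 5: conclusion.} Let $m_*=\min\{m\in\mathbb N^*:a(m)\le\kappa\}$. For large $n$ we have $m_1,m_2\le m_*\le n$.
Also $\kappa\le Ca(m_*)$, because $\kappa$ is bounded and $a(m-1)\le\sqrt2\,a(m)$ for $m\ge2$. Hence
\[
\kappa^2m_*\le Cm_*a(m_*)^2\le Cna_n^2 .
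\]
In particular $\bar m=o(n)$, and
\begin{equation}\label{J}
\kappa J/n=\Op(a_n^2/\kappa+N\kappa^{1-\nu}/n)=\Op(e_n).
\end{equation}
So $\bar b=\Op(e_n)$ by (\ref{bb}). In the differenced setting $m_*\le C\kappa^{-2}$, which proves Theorem \ref{T5}(i).

It remains to treat $\hat\sigma$ in the plain setting. Lemma \ref{L2}(b) with $m=m_*$ gives
$\kappa Z^*(I_0)\le\Op(1)\kappa^2(m_*+J)=\Op(ne_n^2)$. Therefore, by (\ref{curv}) and (\ref{out}),
\[
0\le Q(\xi^0)-Kn\le\sum_i|b_i|Z^*(I_i)+CN+\Op(1)=\Op(ne_n^2).
\]
Thus $F_n(s)=n^{-1}\sum_t\rho(\eps_t/s)$ satisfies $F_n(\hat\sigma)=K+\Op(e_n^2)$. Since $\rho$ is even, $F_n(\sigma_0)$ has
mean $K$ and variance at most $Cn^{-1}\sum_{|t|<n}\gamma(t)^2$, by (\ref{herm}) below. The derivatives $F_n'$ are
uniformly Lipschitz on ${\cal S}$ and converge to a negative continuous function. The mean value theorem completes
the proof. \fin

\pf{Theorem \ref{T2}}
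By stationarity we may suppose that the sequence $(X_{k_0+t},\eps_{k_0+t})_t$ does not depend on $n$, and we build $W$
from it. By Theorem \ref{T1} and (\ref{D0}), $J=\Op(1)$ and $D(j)\to W(j)$ in probability for each $j$. By the ergodic
theorem and Lemma \ref{L1}, $W(j)\to\infty$ almost surely as $|j|\to\infty$.

Ties need attention, because $\rho$ is flat outside $[-c,c]$. A nonzero stationary sequence whose covariance tends to $0$
has nonsingular covariance matrices \cite[Prop.~5.1.1]{BD}. Hence any finite family of the arguments of $\rho$ in the
definition of $W$ has an everywhere positive joint density. On $(-c,c)$ the function $\rho$ is at most two-to-one. So by
Fubini's theorem, almost surely, $W(i)=W(j)$ with $i<j$ occurs only if all the $2(j-i)$ arguments involved exceed $c$ in
absolute value. In that case also $D(i)=D(j)$, outside an event whose probability tends to $0$.

On every finite set, $D$ and $W$ therefore have the same smallest minimizer with probability tending to one. Together
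with tightness, this proves the convergence.

By positivity of the density, the event $W(2)<\min\{W(-1),W(0),W(1)\}$ has positive probability. When the same
inequality holds for $D$, every minimizer satisfies $J\ge2$, and then $|\hat\pi_n-\pi^0|\ge1/n$. \fin

\pf{Theorem \ref{T3}}
Put $Z(j)=Z((k_0,k_0+j],\sigma_0)$ for $j\ge0$, and $Z(j)=-Z((k_0+j,k_0],\sigma_0)$ for $j<0$. Let $m\to\infty$ with $m=o(n)$.
We insert (\ref{tay}) into (\ref{D0}). The quadratic terms are evaluated by Lemma \ref{L1}, using $\kappa\to0$,
$\bar b=\op(\kappa)$ and $\E M_0(0,\sigma_0)=\lambda\Gamma(0)/2$. In the linear terms we use
$|Z(I,\hat\sigma)-Z(I,\sigma_0)|\le|\hat\sigma-\sigma_0|^{1/2}Z^*(I)$, its analogue for $Z_u^*$, and Lemma \ref{L2}(a).
Uniformly for $r$ in compact sets, this gives
\begin{equation}\label{exp}
\begin{split}
D^0([mr])={}&\tfrac12\lambda\omega\kappa^2m|r|+\kappa u^TZ([mr])+(b_2-b_1)^TZ([mr])\\
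&+\op\big(m[\kappa^2+\kappa a_u(m)+e_na(m)]\big).
\end{split}
\end{equation}
This expansion holds for any $N$ allowed by (\ref{snr}). Here $N=0$, so $D=D^0$ and $e_n=a_n$.

In cases (i) and (ii) take $m=m_1$, so that $a_u(m)\sim\kappa$. By regular variation,
\[
a_na(m_1)/\kappa^2\le a(m_1)/a(m_2)\to0 .
\]
The term containing $b_2-b_1$ is thus negligible. By Lemma \ref{L3}(a), $D([mr])/(\lambda m\kappa^2)$ converges to
$\omega|r|/2+vB(r)/\lambda$ in case (i), and to $\omega|r|/2+R_{\theta_u}(r)$ in case (ii).

In case (iii) take $m=m_2$. Now $a_na(m)\sim\kappa^2$ and $a_u(m)=o(\kappa)$, so the term $\kappa u^TZ$ is negligible.
We need the limit of $b_2-b_1$. By (A4) the estimated coefficients are interior points of $\Upsilon$, so the gradient of $Q$
in $(\beta_1,\beta_2)$ vanishes at $\hat\xi$. Since $J=\op(n)$ and $\eta n\,a(\eta n)\le\sqrt\eta\,na_n$ for $\eta<1$,
Lemma \ref{L2}(a) gives
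\begin{equation}\label{I0}
Z^*(I_0)=\op(na_n).
\end{equation}
By (\ref{J}), $\kappa J=\op(na_n)$. So, by (\ref{grad}), the interval $I_0$ contributes $\op(na_n)$ to the gradient.
For $i=1,2$, since $\psi'$ is Lipschitz,
\[
\nabla_bG(I_i,b_i)=-Z(I_i,\hat\sigma)+2\sum_{t\in I_i}M_t(0,\hat\sigma)b_i+\Op(na_n^2).
\]
Using Lemma \ref{L1} again, we deduce that
\[
\lambda\Gamma(0)(b_2-b_1)=\frac{Z(n-k_0)}{n-k_0}+\frac{Z(-k_0)}{k_0}+\op(a_n).
\]
Lemma \ref{L3}(b) and (\ref{exp}) now give $D([mr])/(\lambda m\kappa^2)\Rightarrow\omega|r|/2+\zeta^T\bR_\theta(r)$, with $\zeta$
independent of $\bR_\theta$. As $A\ne0$, Lemma \ref{L4}(a) shows that $\zeta\ne0$ almost surely. Given $\zeta$, the process
$\zeta^T\bR_\theta$ has the law of $|\zeta|R_\theta$. Since $R_\theta$ is self-similar with index $1-h$, $T(|\zeta|R_\theta)$ has the law
of $|\zeta|^{1/h}T(R_\theta)$.

In each case $(\hat k-k_0)/m$ is tight by Theorem \ref{T1}. The limit process is continuous and has a unique, nonzero
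minimizer by Lemma \ref{L4}(b). Under these conditions the minimizers converge in law \cite[Theorem 3.2.2]{VW}. \fin

\pf{Corollary \ref{C1}}
Here $a(x)\asymp x^{-h}$ and $a_u(x)\asymp x^{-h_u}$. Hence $m_1\asymp\kappa^{-1/h_u}$ and
$m_2\asymp1+n^{-1}\kappa^{-2/h}$, and Theorem \ref{T1} gives the upper bound. If $h_u=h$, then $m_2=o(m_1)$ and
Theorem \ref{T3} gives the lower bound. If $h_u>h$, then $\alpha+\theta<1$. Passing to subsequences and using
Theorem \ref{T3}, we are left with the case $m_1\asymp m_2$.

In that case $a_na(m_1)\asymp\kappa^2\asymp\kappa a_u(m_1)$. Let $m'=o(m_1)$, and choose $m\to\infty$ with $m'=o(m)$ and
$m=o(m_1)$. Then
\[
\frac\kappa{a_u(m)}\to0,\qquad \frac{a_na(m)}{\kappa a_u(m)}\asymp\Big(\frac m{m_1}\Big)^{h_u-h}\to0 .
\]
By (\ref{exp}), $D([mr])/(\kappa ma_u(m))$ converges to the limit $U$ of Lemma \ref{L3}(a), with no drift. On the event
$J\le m'$, the minimum of this rescaled process is $\op(1)$. So for every $r_0$,
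\[
\limsup\PP(J\le m')\le\PP\Big(\min_{|r|\le r_0}U(r)\ge0\Big).
\]
The right side tends to $0$ as $r_0\to\infty$, by Lemma \ref{L4}(b). As $m'=o(m_1)$ is arbitrary, $m_1/J=\Op(1)$. \fin

\pf{Theorem \ref{T4}}
(i) Sufficiency is part of Theorem \ref{T1}. Suppose that $J=\op(n)$ and that $\kappa\le Ca_n$ along a subsequence.
Let $k=[k_0/2]$. Let $U_0,U_1,U_2$ be the values of $Z(I,\sigma_0)/(na_n)$ for $I=(0,k]$, $(0,k_0]$ and $(k_0,n]$.
Stage 1 and (\ref{I0}) remain valid, and $na_n^2\to\infty$. We apply (\ref{curv}) to the three intervals of Stage 2,
use $|b_0|\le\bar b+Ca_n$, and minimize over $b_1,b_2$. This gives
\[
Q(\hat\xi)-Q(\xi^0)\ge-Cna_n^2\big(|U_1|^2+|U_2|^2+\op(1)\big).
\]
Now take $\xi=(\beta_1^0+\eta a_nU_0,\beta_2^0,k)$ with $\eta>0$, which is admissible by (A4). By (\ref{tay}) and
$\sum_{t\le n}|X_t|^2\le Cn$,
\begin{align*}
Q(\xi)-Q(\xi^0)&=G((0,k],\eta a_nU_0)+G((k,k_0],\delta)\\
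&\le na_n^2\big[(C\eta^2-\eta)|U_0|^2+C|U_1-U_0|+C+\op(1)\big].
\end{align*}
For small fixed $\eta$, (\ref{min}) therefore forces $|U_0|^2\le C(1+|U_1|^2+|U_2|^2)$ with probability tending to one, where
$C$ is not random. But by Lemmas \ref{L3}(b) and \ref{L4}(a), $(U_0,U_1,U_2)$ has a limit law with support
$({\rm range}\,A)^3$. This law charges the open set on which the inequality fails, a contradiction.

(ii) Let $m=\lceil N/(\lambda\omega\kappa^2)\rceil$, so that $m+N=o(n)$. Replace the observations at times
$k_0+m+1,\dots,k_0+m+N$ by $(x,x^T\beta_1^0)$, where $x=2c\sigma_0u/\kappa$. Theorem \ref{T1} gives
$\bar b=\Op(e_n)=\op(\kappa)$. The residual of these points is thus $\op(1)$ under $\hat\beta_1$, and $-2c\sigma_0+\op(1)$
under $\hat\beta_2$. Hence $D(m+N)=D(m)-N+\op(N)$.

For $j\le m$ we have $D(j)=D^0(j)$. By (\ref{exp}) and (\ref{lin}), $D(m)=N/2+\op(N)$, so that $D(m+N)=-N/2+\op(N)$.
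By (\ref{Dlow}) and (\ref{lin}), $\min_{j\le m}D(j)\ge-\Op(\kappa^2\bar m)=-\op(N)$. Therefore $\hat k-k_0>m$. \fin

\pf{Theorem \ref{T5}(ii)}
We use Le Cam's two-point method \cite{Tsy}, with the familiar device of letting outliers make two laws alike
(see for example \cite{CGR}). The spectral assumption allows us to write $\eps_t=\eps_t'+\eps_t''$, where $(\eps''_t)$ is a
nondegenerate Gaussian white noise independent of $(X,\eps')$. Consider the dates $[n/2]$ and $[n/2]+m$, with $m=o(n)$.
Given $(X,\eps')$, the responses are independent normal variables under both dates. Their means differ, by $X_t^T\delta$,
only at $m$ indices.

First take $m=\lceil\kappa^{-2}\rceil$ and no outliers. The Kullback divergence between the two laws of the data is at most
$Cm\kappa^2\le C$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}, their total variation distance is at most
$1-e^{-C}/2$.

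Next take $m=[\eta'N/\kappa]$. Given $(X,\eps')$, couple the two responses maximally at each index. The expected number
of disagreements is at most $Cm\,\E|X_0^T\delta|$, which is at most $N/2$ for small $\eta'$. With probability at least $1/2$
there are thus at most $N$ disagreements. On that event, under the first date, replace the responses by those of the
second sample. Under the second date make no replacement. The two observed laws are then within total variation
distance $1/2$.

Use the larger of the two values of $m$. It is at least a constant multiple of $\kappa^{-2}+N/\kappa$. The total variation
distance is bounded away from $1$. So under one of the two dates, $|\check k-k_0|\ge m/2$ with probability bounded away
from $0$. \fin

\section{Lemmas}
Two standard Gaussian facts are used. First, if $y$ is a standard Gaussian vector and $F$ is Lipschitz, then
(see \cite{Pis})
\begin{equation}\label{poin}
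\|F(y)-\E F(y)\|_p\le C\sqrt p\,\big\||\nabla F(y)|\big\|_p,\qquad p\ge2,
\end{equation}
with an absolute constant $C$. Second, if the Hermite expansion of $g(\eps_0)-\E g(\eps_0)$ has no term of degree less
than $q$, then
\begin{equation}\label{herm}
|{\rm Cov}(g(\eps_0),g(\eps_t))|\le|\gamma(t)/\gamma(0)|^q\,{\rm Var}\,g(\eps_0).
\end{equation}
Lemmas \ref{L1} and \ref{L2} apply to both settings of Section 4. The other two concern the plain setting under (A1)--(A4).

\begin{lemma}\label{L1}
The function $M(b,s)=\E M_0(b,s)$ is continuous, and $b^TM(b,s)b\ge4\mu|b|^2$ for some $\mu>0$. For each $\eta>0$,
uniformly in $I\in{\cal I}$,
\[
\sup_{b,s}\Big\|\sum_{t\in I}[M_t(b,s)-M(b,s)]\Big\|\le\eta|I|+\Op(1),\qquad \sum_{t\in I}|X_t|^2\le\Op(1)|I| .
\]
\end{lemma}

\pf{Lemma \ref{L1}}
Continuity follows by dominated convergence. Let $f$ be the density of $\eps_0$. The even function
$x\mapsto\E\rho((\eps_0-x)/s)$ has derivative
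\[
s^{-1}\int_0^\infty\psi(y/s)[f(y-x)-f(y+x)]\,dy,
\]
which is positive for $x>0$. Taking expectations in (\ref{tay}) gives $b^TM(b,s)b>0$ for $b\ne0$. Integration by parts
gives $\E\psi'(\eps_0/s)=s\sigma_0^{-2}\E[\eps_0\psi(\eps_0/s)]>0$, so $M(0,s)$ is positive definite. Thus $z^TM(yz,s)z$ is
continuous and positive on the compact set $|z|=1$, $0\le y\le{\rm diam}\,\Upsilon$, $s\in{\cal S}$. This yields $\mu$.

The Gaussian sequence $(X_t,\eps_t)$ is ergodic, since its covariances tend to $0$. The $M_t$ are integrable random
elements of a separable Banach space of continuous functions of $(b,s)$. By the ergodic theorem in that space, the
supremum in the statement is almost surely $o(j)$ for $I=(0,j]$ and for $I=(-j,0]$. It is therefore at most $\eta j$ plus a
finite random variable. By stationarity, the law of this variable is unchanged when the origin is moved to $k_0$ or $n$.
The last bound follows in the same way. \fin

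\begin{lemma}\label{L2}
(a) For all $t$, $m\ge1$ and $p\ge4$, $\ \|\max_{I\subset(t,t+m]}Z^*(I)\|_p\le Cp\,m\,a(m)$.

(b) For any deterministic $m=m_n\ge1$, uniformly in $I\in{\cal I}$,
\[
Z^*(I)\le\Op(1)\,a(m)\,m^{h/2}(m+|I|)^{1-h/2}.
\]

(c) In the plain setting, $\max_{\emptyset\ne I\in{\cal I}}Z^*(I)^2/|I|=\Op(na_n^2\ell_n^2)$.

Parts (a) and (b) also hold with $Z_u^*$ and $a_u$ in place of $Z^*$ and $a$.
\end{lemma}

\pf{Lemma \ref{L2}}
Let $f:\R^d\to\R$ and $g:\R\to\R$ be odd and $1$-Lipschitz. We first show that
\begin{equation}\label{mom}
\Big\|\sum_{t\in I}f(X_t)g(\eps_t)\Big\|_p\le Cp\sqrt V,\qquad
V=\sum_{t,t'\in I}|\gamma(t-t')|\,\|\Gamma(t-t')\|\le C|I|^2a(|I|)^2 .
\end{equation}
Given $\eps$, the sum is centred. Applying (\ref{poin}) in the variables $X$, we bound its norm by $C\sqrt p\,\|F\|_p$, where
\[
F=|H^{1/2}g(\eps)|,\qquad g(\eps)=(g(\eps_t))_{t\in I},\qquad H_{tt'}=\nabla f(X_t)^T\,\E[X_tX_{t'}^T]\,\nabla f(X_{t'}).
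\]
The matrix $H$ is nonnegative definite and $|H_{tt'}|\le\|\Gamma(t-t')\|$. Now fix $X$. By (\ref{herm}), $\E[F^2\mid X]\le CV$.
Write $(\eps_t)_{t\in I}=\Sigma^{1/2}y$ with $y$ standard Gaussian. The Jacobian of $y\mapsto H^{1/2}g(\eps)$ is
$H^{1/2}{\rm diag}(g'(\eps_t))\Sigma^{1/2}$. Its squared Hilbert--Schmidt norm is
\[
\sum_{t,t'\in I}H_{tt'}\,g'(\eps_t)g'(\eps_{t'})\gamma(t-t')\le V .
\]
A second application of (\ref{poin}) gives $\|F\|_p\le C\sqrt{pV}$, and (\ref{mom}) follows. For $f(x)=u^Tx$ we have
$H_{tt'}=\Gamma_u(t-t')$, so under (A4) the function $a$ can be replaced by $a_u$.

The coordinates of $w(x)x$ are odd and Lipschitz. So are $y\mapsto s^{-1}\psi(y/s)$ and its derivative in $s$, uniformly in
$s\in{\cal S}$, because $\psi'$ is Lipschitz with compact support. By the Cauchy--Schwarz inequality,
\[
Z^*(I)\le|Z(I,\sigma_0)|+C\Big(\int_{\cal S}|\partial_sZ(I,s)|^2ds\Big)^{1/2}.
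\]
So (\ref{mom}) and Minkowski's inequality give $\|Z^*(I)\|_p\le Cp|I|a(|I|)$, and likewise for $Z_u^*$ with $a_u$.

(a) We may take $m=2^q$. Every subinterval is a disjoint union of at most two dyadic intervals of each length, and $Z^*$
is subadditive. Since $\sqrt x\,a(x)$ is nondecreasing, the norm of the maximum is at most
\[
Cp\sum_{i=0}^q2^{i/p}\,(m2^{-i})\,a(m2^{-i})\le Cp\,m\,a(m)\sum_{i\ge0}2^{i/4-i/2}.
\]

(b) Group the intervals according to $2^im\le m+|I|<2^{i+1}m$, $i\ge0$. By (a), the supremum of
$Z^*(I)/[a(m)m^{h/2}(m+|I|)^{1-h/2}]$ has expectation at most $C\sum_i2^{ih/2}a(2^im)/a(m)$. This is bounded, since
Potter's bounds give $a(2^im)/a(m)\le C2^{-3ih/4}$. The same holds for $a_u$, as $h_u\ge h$.

(c) Group the intervals by dyadic length. If $h<1/2$, the expectation of the maximum is at most
$C\sum_{2^i\le2n}2^ia(2^i)^2\le Cna_n^2$, since $xa(x)^2$ is regularly varying with positive index. If $h=1/2$, then
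$\|\max_IZ^*(I)/\sqrt{|I|}\|_p\le Cp(\log n)^{1/p}\sqrt n\,a_n$, and we take $p=\max(4,\log\log n)$. \fin

\begin{lemma}\label{L3}
The limit (\ref{R}) exists in $L^2$. Let $Z(j)$ be as in the proof of Theorem \ref{T3}, and let $m\to\infty$.

(a) The process $u^TZ([mr])/(ma_u(m))$ converges in law to $vB$ if $\alpha+\theta_u\ge1$, and to $\lambda R_{\theta_u}$ if
$\alpha+\theta_u<1$.

(b) If $\alpha+\theta<1$, then $Z([mr])/(ma(m))\Rightarrow\lambda A^{1/2}\bR_\theta$. If $m=o(n)$, the processes at the scales
$m$ and $n$ converge jointly to independent copies.

The limits are continuous, have stationary increments, and are self-similar with indices $1-h_u$ and $1-h$ respectively.
\end{lemma}

\pf{Lemma \ref{L3}}
By Lemma \ref{L2}(a), the oscillation of each normalized process over an interval of length $\eta<1$ has fourth moment
at most $C\eta^2$ for large $m$. A union bound over $O(1/\eta)$ intervals gives tightness, with continuous limits.
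Stationarity of the increments and self-similarity follow from stationarity of the summands and regular variation of
the normalization. It remains to identify the finite-dimensional laws.

{\it Gaussian case.} As $\varphi$ is odd and $\gamma>0$, the Hermite expansion gives
\[
0\le\E[\varphi(\eps_0)\varphi(\eps_t)]-\lambda^2\gamma(t)\le C\gamma(t)^3 .
\]
So $v^2$ exists and lies in $(0,\infty)$. The partial sums defining it are slowly varying. Taking their Ces\`aro means gives
${\rm Var}(u^TZ(j))\sim v^2j^2a_u(j)^2$, which is regularly varying with index $1$. Hence the covariances of the normalized
process converge to those of $vB$.

A linear combination of values of $u^TZ([mr])$ has the form $\sum_tc_t\varphi(\eps_t)u^TX_t$, with bounded $c_t$ supported on
an interval of length $O(m)$. Given $\eps$, it is centred normal with standard deviation $F=|H^{1/2}\varphi(\eps)|$, where
$H_{tt'}=c_tc_{t'}\Gamma_u(t-t')$. We use (\ref{poin}), bound operator norms by row sums, and apply Karamata's theorem:
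\[
{\rm Var}\,F\le C\|H\|\,\|\Sigma\|\le Cm^2\Gamma_u(m)\gamma(m)=o(m^2a_u(m)^2).
\]
The last step uses $\alpha+\theta_u\ge1$. Since $\E F^2/(ma_u(m))^2$ converges, $F/(ma_u(m))$ tends in probability to the
required constant. This proves asymptotic normality.

{\it Non-Gaussian case.} We prove (b). The second half of (a) is the same statement for the scalar regressor $u^TX_t$.
As in Taqqu's reduction principle \cite{Taq}, $\varphi(\eps_t)$ can be replaced by $\lambda\eps_t$. Indeed, by (\ref{herm}), the error
has second moment at most $Cm\sum_{|t|\le Cm}\gamma(t)^3\|\Gamma(t)\|=o(m^2a(m)^2)$.

Move the origin to $k_0$, and put $\eps^m(x)=\eps_{\lceil mx\rceil}/\gamma(m)^{1/2}$ and
$X^m(x)=X_{\lceil mx\rceil}/\|\Gamma(m)\|^{1/2}$. Let $P_q$ denote averaging over the cells of $2^{-q}\mathbb Z$, with $P_\infty$
the identity. Set
\[
S_{m,q}(r)=\int_0^r(P_q\eps^m)(P_qX^m)\,dx .
\]
Since $a(m)^2\sim2\gamma(m)\|\Gamma(m)\|/(1-\alpha-\theta)$, it suffices to find the limit of $S_{m,\infty}$.

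Choose conjugate exponents $p,p'$ with $\alpha p<1$ and $\theta p'<1$. Off the diagonal, the covariance kernels $K_m$ and
$K_m'$ of $\eps^m$ and $X^m$ converge to $|x-y|^{-\alpha}$ and $A|x-y|^{-\theta}$. By Karamata's theorem they are locally
bounded in $L^{p+\eta}$ and $L^{p'+\eta}$ for small $\eta>0$. So they converge locally in $L^p$ and $L^{p'}$. By independence,
\[
\E[S_{m,q}(r)^TS_{m,q'}(r)]={\rm tr}\int_0^r\!\!\int_0^r\big((P_q\otimes P_{q'})K_m\big)\big((P_q\otimes P_{q'})K_m'\big).
\]
On squares with integer corners, the operators $P_q\otimes P_{q'}$ are contractions of $L^p$ and $L^{p'}$, and they tend
strongly to the identity as $q,q'\to\infty$. H\"older's inequality therefore gives
\[
\lim_{q\to\infty}\limsup_{m\to\infty}\E|S_{m,\infty}(r)-S_{m,q}(r)|^2=0 .
\]
The same computation with the limit kernels shows that the sequence in (\ref{R}) is Cauchy in $L^2$.

For fixed $q$, $S_{m,q}(r)$ is a fixed bilinear function of finitely many cell averages of $\eps^m$ and $X^m$. These averages
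are jointly Gaussian, and they converge in law to the values of $\dot B_\alpha^{(q)}$ and $A^{1/2}\dot\bB^{(q)}$. Letting $m$ and
then $q$ tend to infinity proves the convergence.

Finally let $m=o(n)$. The covariance between a cell average of $\eps^m$ and one of $\eps^n$ is at most
\[
\frac{C\sum_{|t|\le Cn}\gamma(t)}{n\sqrt{\gamma(m)\gamma(n)}}\le C\sqrt{\gamma(n)/\gamma(m)}\to0,
\]
and similarly for $X$. The Gaussian averages at the two scales are thus asymptotically independent, and the same
approximation gives the joint limit. \fin

\begin{lemma}\label{L4}
Let $\vartheta\in\{\theta,\theta_u\}$ satisfy $\alpha+\vartheta<1$.

(a) Let $O_1,\dots,O_l$ be disjoint bounded open intervals. Condition on the increments of $\bR_\vartheta$ over all intervals
disjoint from their union. Then the increments over $O_1,\dots,O_l$ have a positive density on $\R^{dl}$.

(b) Let $U=B$ or $U=R_\vartheta$. Then $\PP(U\ge0\mbox{ on }\R)=0$. For each $\eta>0$, the process $\eta|r|+U(r)$ almost surely
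has a unique minimizer, and it is not $0$.
\end{lemma}

\pf{Lemma \ref{L4}}
(a) Choose smooth $\phi_i$ with $\phi_i(0)=0$ and with $\phi_i'\not\equiv0$ compactly supported in $O_i$. We have
${\rm Var}\int f\,dB_\vartheta=C\int|\hat f(y)|^2|y|^{\vartheta-1}dy$, and the Fourier transform of $\phi_i'$ decreases rapidly. Hence
$|\int f\phi_i'|^2\le C\,{\rm Var}\int f\,dB_\vartheta$ for step functions $f$. So the $\phi_i$ are linearly independent elements of
the Cameron--Martin space of $B_\vartheta$. Projection onto their span gives $\bB=\bB'+\sum_iV_i\phi_i$, where
$(V_1,\dots,V_l)$ is a nondegenerate Gaussian vector in $\R^{dl}$, independent of $(\bB',B_\alpha)$.

Insert this decomposition into (\ref{R}). The increment over an interval $O$ is a function of $(\bB',B_\alpha)$, plus a
positive constant times $\sum_iV_i\int_O\phi_i'\,dB_\alpha$. This sum vanishes if $O$ is disjoint from all the $O_i$. For $O=O_i$
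it equals $V_i\int\phi_i'\,dB_\alpha$, and the integral is almost surely nonzero. The claim therefore holds conditionally on
$(\bB',B_\alpha)$, which determines the other increments. This implies (a).

(b) The property in (a) also holds for $B$, by independence of its increments. Lemmas \ref{L2}(a) and \ref{L3} give
$\E\sup_{|r|\le1}|R_\vartheta(r)|<\infty$, and the same is true of $B$. By self-similarity with index less than $1$ and the
Borel--Cantelli lemma, $U(r)=o(|r|)$ almost surely. So a minimizer exists.

If there were two minimizers, the minima over $(-\infty,r_1]$ and $[r_2,\infty)$ would coincide for some rationals $r_1<r_2$.
The difference of these minima is $U(r_2)-U(r_1)$ plus a function of the increments outside $(r_1,r_2)$. By (a), it is
almost surely nonzero.

The events $\{U\ge U(j)\mbox{ on }\R\}$, $j\in\mathbb Z$, all have the same probability, by stationarity of the increments.
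By (a) they are almost surely disjoint, so this probability is $0$. Finally, by self-similarity, the probability that
$\eta|r|+U(r)\ge0$ on $\R$ does not depend on $\eta$. Letting $\eta\downarrow0$ shows that it equals
$\PP(U\ge0\mbox{ on }\R)=0$. \fin

\end{document}
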